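# Doubly Regular Tournaments in Low Dimension: Counterexamples, Bounds and Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many models for intransitive pairwise comparisons assign a vector to each player and predict the winner of a match from the sign of a skew-symmetric bilinear form. Their expressive power is measured by the dimension needed to reproduce a given tournament. Rajkumar, Veerathu and Mir (2022) conjectured that a coned doubly regular tournament on $n$ players needs dimension at least $n/2$, and proved a lower bound of order $\sqrt n$. We disprove this conjecture and show that the order $\sqrt n$ is attained: infinitely many such tournaments have dimension between $\sqrt n$ and $2\sqrt{2n}-2$. We further show that the conjecture fails for every sufficiently large doubly regular tournament, since dimension $(1-2^{-1/2}+o(1))n$ always suffices. For large $n$, dimension $0.44n$ suffices for all tournaments. The first result rests on a way of merging a $q\times q$ array of low-rank blocks at a cost linear in $q$. The others use a sharp threshold for matrix completion. As a by-product, the smallest dimension in which all parities on $m$ bits are halfspaces is determined to be $\Theta(2^{m/2})$.

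## 1 Introduction

Pairwise comparisons are used to rate players, evaluate learning agents and model human preferences. The model of Bradley and Terry (1952) gives each player one score, so its predicted winners never form a cycle. A common remedy is to replace scores with vectors and their differences with a skew-symmetric bilinear form. Examples include the blade-chest-inner model (Chen and Joachims, 2016), low-rank preference matrices (Rajkumar and Agarwal, 2016), multidimensional Elo ratings (Balduzzi et al., 2018) and preference embeddings for language models (Zhang et al., 2025).

Little is known, however, about which patterns of wins and losses a given dimension can express. Rajkumar et al. (2022) began a systematic study of this question. They showed that dimension two has a single obstruction up to a natural equivalence, namely a three-cycle together with a player who beats all three of its members. The three-cycle is the smallest doubly regular tournament, and they conjectured that larger doubly regular tournaments supply obstructions of size about $2d$ in dimension $d$. They proved the corresponding statement for sizes of order $d^2$. They also asked how large a dimension is needed to represent all tournaments on $n$ players.

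We settle the conjecture in the negative, in two complementary ways. First, we exhibit doubly regular tournaments of size $\Theta(d^2)$ that are representable in dimension $d$, so the quadratic size is the correct one. Second, we show that for large $d$ there is no obstruction of size $2d$ of any kind. To our knowledge, these are the first sublinear representations of doubly regular tournaments and the first bound of the form $(1-c)n$ valid for all tournaments.

The problem is closely tied to the sign rank, the least rank of a real matrix with a prescribed sign pattern. In learning theory, this is the smallest dimension in which a concept class becomes a class of halfspaces (Ben-David et al., 2002; Alon et al., 2016). The main tool for lower bounds is the spectral inequality of Forster (2002). Our construction shows that it is tight, up to a constant factor, in its original application to the Walsh–Hadamard matrix.

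Section 2 states the conjecture and reviews earlier bounds. Section 3 presents the results, Section 4 describes the constructions, and Section 5 lists the questions that remain. Appendix A treats numerical precision, and Appendix B contains all proofs.

## 2 Low-rank Representations of Tournaments

### 2.1 Setting and the Conjecture

We identify a tournament on $n\ge2$ players with a skew-symmetric matrix $S=(s_{ij})$, where $s_{ij}=1$ if $i$ beats $j$ and $s_{ij}=-1$ if $j$ beats $i$. A *representation* of $S$ is a real skew-symmetric matrix $M=(m_{ij})$ with $\operatorname{sgn}(m_{ij})=s_{ij}$ for all $i,j$. The *dimension* $\dim(S)$ is the least rank of a representation. Since $S$ represents itself, $\dim(S)\le n$.

Let $J$ denote a block diagonal matrix, of whatever even size is needed, with blocks $\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. For even $d$, a skew-symmetric matrix has rank at most $d$ exactly when it equals $WJW^\top$ for some $W\in\mathbb R^{n\times d}$. Hence $\dim(S)$ is the smallest embedding dimension at which the models of Section 1 can predict every winner.

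*Flipping* a set of players replaces $S$ by $DSD$, where $D$ is a diagonal sign matrix. This does not change the dimension. A tournament on $4k-1$ players is *doubly regular* if every two players jointly beat exactly $k-1$ others. Its *cone* is obtained by adding a player who beats everyone.

We call $S$ a *conference tournament* if $SS^\top=(n-1)I$. For $n\ge4$, the conference tournaments are exactly the flips of cones of doubly regular tournaments (Reid and Brown, 1972). In these terms, the conjecture reads as follows.

**Conjecture 1** (Rajkumar et al., 2022). *No conference tournament on $n=4k$ players has a representation of rank at most $2(k-1)$. Equivalently, its dimension is at least $n/2$.*

Our explicit examples come from the classical doubling operation (Wallis, 1971; Reid and Brown, 1972),
$$
\mathcal DS=\begin{pmatrix}S&S+I\\ S-I&-S\end{pmatrix}.
$$
Direct multiplication gives $(\mathcal DS)(\mathcal DS)^\top=I_2\otimes(2SS^\top+I)$. Thus $\mathcal D$ maps conference tournaments to conference tournaments.

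### 2.2 Relation to Earlier Work

Rajkumar et al. (2022) derive their lower bound of order $\sqrt n$ from Forster's theorem. They also bound the dimension in terms of the number of players involved in a feedback arc set. That bound is useful for tournaments close to a flip of a transitive one, but not in the worst case.

Alon et al. (1985) show that every $n\times n$ sign matrix has sign rank at most $(1/2+o(1))n$, by fitting a polynomial to each row. Making the resulting matrix skew-symmetric can double its rank, which gives no improvement on $\dim(S)\le n$. Their counting argument also shows that almost all sign matrices have sign rank $\Omega(n)$. Applied to the matches between two halves of the players, it shows that almost all tournaments have dimension $\Omega(n)$.

For the Walsh–Hadamard matrix $H_m=((-1)^{x\cdot y})_{x,y\in\{0,1\}^m}$, Forster's lower bound is $2^{m/2}$. The best earlier upper bound known to us is of order $3^{m/2}$, obtained from Kronecker powers of a rank-three realization of $H_2$.

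Several of our tools come from other areas. The quadratic exponents in Section 4.1 are those used by Strassen (1987) for degenerations of tensors. The linear spaces in Section 4.2 appear in the rigidity approach to matrix completion (Singer and Cucuringu, 2010). We analyze them by combining an area identity with a sharp threshold, as Kudekar et al. (2017) do for erasure codes. The passage from interpolation to sign patterns uses the region count of Winder (1966) and Zaslavsky (1975), which extends that of Cover (1965).

## 3 Theoretical Results

We first record the lower bound. Apart from the constant, it is due to Rajkumar et al. (2022).

**Proposition 2.** *Every conference tournament on $n$ players has dimension at least $\sqrt n$.*

The first main theorem shows that, under repeated doubling, the dimension grows only as the square root of the number of players.

**Theorem 3.** *Let $S$ be any tournament on $h\ge2$ players.*

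1. *For every $\ell\ge0$, $\ \dim(\mathcal D^{2\ell}S)\le(2^{\ell+1}-1)\dim(S)$.*
2. *If $2^m\ge h$ and $n=2^mh$, then $\dim(\mathcal D^mS)\le9\sqrt n$.*

Taking $S$ to be a conference tournament gives the following consequences.

**Corollary 4.**

1. *For every $n=2\cdot4^\ell$ with $\ell\ge1$, there is a doubly regular tournament on $n-1$ players whose cone has dimension between $\sqrt n$ and $2\sqrt{2n}-2$.*
2. *If a conference tournament on $h\ge2$ players exists, then Conjecture 1 fails at $n=16h$. In particular, it fails at $n=32$.*
3. *For $d\ge2$, the largest size $N(d)$ of a conference tournament of dimension at most $d$ satisfies $d^2/32<N(d)\le d^2$.*

The conjecture therefore cannot be repaired by changing its constant, or by replacing $n/2$ with any function that grows faster than $\sqrt n$. Table 1 shows the first few cases.

| Players $n$ | Lower bound | Upper bound | Conjectured lower bound |
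|---:|---:|---:|---:|
| 32 | 6 | 14 | 16 |
| 128 | 12 | 30 | 64 |
| 512 | 24 | 62 | 256 |
| 2048 | 46 | 126 | 1024 |

*Table 1: Dimension of the cones in Corollary 4(1). The lower bound is $\sqrt n$ rounded up to an even integer.*

One might still expect the conjecture to hold for doubly regular tournaments that do not arise from doubling, such as the Paley tournaments. The second main theorem rules this out. We write $\|\cdot\|_{op}$ for the operator norm.

**Theorem 5.**

1. *For all sufficiently large $n$, every tournament on $n$ players has dimension at most $0.44n$.*
2. *For any sequence of tournaments $S_n$ on $n\to\infty$ players with $\|S_n\|_{op}=o(n)$,*
$$
\dim(S_n)\le\left(1-2^{-1/2}+o(1)\right)n .
$$

A conference tournament has $\|S\|_{op}=\sqrt{n-1}$. Hence every sufficiently large one has dimension below $0.293n$ and is a counterexample to Conjecture 1. Uniformly random tournaments also satisfy the hypothesis of the second part with high probability. By Section 2.2, both parts are therefore optimal up to the constant.

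The argument behind Theorem 3 also applies to parity functions.

**Theorem 6.** *The sign rank of $H_m$ lies between $2^{m/2}$ and $2^{\lfloor m/2\rfloor}+2^{\lceil m/2\rceil}-1$.*

Here the lower bound is Forster's. For even $m$, the theorem determines within a factor of two the smallest dimension of a feature map on $\{0,1\}^m$ under which every parity is a homogeneous halfspace.

**Remark 7.** The representations in Theorem 3 have entries of very different magnitudes. Appendix A shows that some disparity is unavoidable, and that polynomially bounded ratios suffice to reach dimension $O(n^{1/2+\delta})$ for any fixed $\delta>0$.

## 4 Construction

Section 4.1 gives the construction behind Theorems 3 and 6, and Section 4.2 outlines the one behind Theorem 5.

### 4.1 Merging low-rank blocks

A $q\times q$ array of blocks of rank $r$ can have rank $q^2r$. If only the signs matter, rank $(2q-1)r$ is enough.

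**Proposition 8.** *Let a real matrix $X$ be partitioned into $q_1\times q_2$ blocks, each of rank at most $r$. There is a matrix $R$ of rank at most $(q_1+q_2-1)r$ that has the sign of $X$ at every nonzero entry of $X$. If $X$ is skew-symmetric and its rows and columns are partitioned in the same way, then $R$ can be chosen skew-symmetric.*

Blocks on one diagonal of the array use disjoint rows and columns, so they can share the same $r$ coordinates. We then rescale rows and columns so that each diagonal dominates on its own blocks.

> **Algorithm 1: Merging blocks**
>
> **Input:** A matrix $X$, row classes $a(x)\in[q_1]$, column classes $c(y)\in[q_2]$, and a large number $t$.
>
> 1. Factor each block as $X_{ac}=P_{ac}Q_{ac}^\top$, where both factors have $r$ columns.
> 2. For $s=1-q_1,\dots,q_2-1$, stack the matrices $P_{a,a+s}$ over $a$ to form $P_s$. Stack the matrices $Q_{c-s,c}$ over $c$ to form $Q_s$. Use zero blocks when an index is out of range, and set $G_s=P_sQ_s^\top$.
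>
> **Output:** $R(x,y)=\sum_s t^{-s^2-2sa(x)}\,G_s(x,y)\,t^{2sc(y)}$.

The matrix $H_m$ splits into rank-one blocks with about $2^{m/2}$ classes on each side. The next identity transfers this structure to doubled tournaments.

**Proposition 9.** *Index the players of $\mathcal D^mS$ by $(x,i)\in\{0,1\}^m\times[h]$. There is a bijection $\omega:\{0,1\}^m\to[2^m]$ such that*
$$
(\mathcal D^mS)_{(x,i),(y,j)}=(-1)^{x\cdot y}\operatorname{sgn}\!\big(2^ms_{ij}+\omega(y)-\omega(x)\big). \tag{1}
$$

### 4.2 Perturbing a block diagonal representation

For Theorem 5, we split almost all players into transitive sets of a constant size $b$, called *types*. Type $a$ receives $r$ coordinates of its own, in which its players have an embedding $U_a\in\mathbb R^{b\times r}$. The bilinear form then vanishes between different types.

After a small perturbation of the embedding, the leading term between types $a$ and $c$ can be any matrix $AU_c^\top+U_aB^\top$, chosen separately for each pair of types. Thus both sides of a block contribute free parameters, while the total dimension is at most $nr/b$. We show that most blocks can be fitted with $r/b$ well below $1/2$. The remaining matches are corrected by a term of small rank.

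## 5 Discussions

We have shown that double regularity forces dimension of order $\sqrt n$ and no more. We have also shown that no large tournament needs the dimension predicted by Conjecture 1.

Several questions remain open. We do not know whether some doubly regular tournaments need dimension much larger than $\sqrt n$. For large Paley tournaments of prime order, our bounds leave the range from $\sqrt n$ to $0.293n$. The constant in Corollary 4(1) lies between $1$ and $2\sqrt2$, and we have no reason to think that the constants in Theorem 5 are optimal. Finally, the proof of Theorem 5 uses the regularity lemma, so it applies only to extremely large $n$. A version for practical sizes would be useful when choosing an embedding dimension.

## Appendix A. Additional Theoretical Results

The *spread* of a representation is the ratio of its largest to its smallest off-diagonal entry in absolute value.

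**Proposition 10.**

1. *A representation of spread $\kappa$ of a conference tournament on $n$ players has rank at least $n/\kappa$.*
2. *Let $S$ be a tournament on $h$ players, let $\ell,u\ge1$ be integers, and put $q=2^\ell$. Then $\mathcal D^{2\ell u}S$ has a representation of rank at most $6h(2q-1)^u$ and spread at most $5^{uq^2}$.*

By the first part, a linear lower bound does hold for representations of bounded spread. The second part, with $h=2$ and $\ell$ fixed, gives conference tournaments with representations of rank at most $12n^{1/2+1/(2\ell)}$ and spread polynomial in $n$.

## Appendix B. Proof of Theoretical Results

Section B.1 proves Propositions 8 and 9. Section B.2 proves Proposition 2, Theorems 3 and 6, and Corollary 4. Section B.3 proves Theorem 5, and Section B.4 proves Proposition 10.

### B.1 Proof of Propositions 8 and 9

**Proof of Proposition 8.** Each term in the output of Algorithm 1 is obtained from $G_s$ by scaling rows and columns, so it has rank at most $r$. There are $q_1+q_2-1$ terms.

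Let $a=a(x)$ and $c=c(y)$. By construction, $G_{c-a}(x,y)=X(x,y)$. Completing the square in the exponent gives
$$
t^{-(c-a)^2}R(x,y)=X(x,y)+\sum_{s\ne c-a}t^{-(s-c+a)^2}G_s(x,y). \tag{2}
$$
The sum tends to zero as $t\to\infty$, which proves the first claim.

In the skew-symmetric case, keep $G_s$ for $s>0$ and replace $G_{-s}$ by $-G_s^\top$. This matrix agrees with $X$ on the blocks with $c-a=-s$. Each diagonal block is skew-symmetric, so $X_{aa}=W_aJW_a^\top$, where $W_a$ has $2\lfloor r/2\rfloor$ columns. Stack the $W_a$ into $W$ and set $G_0=WJW^\top$.

The rank bound and (2) still hold. The weight $t^{2s(c-a)-s^2}$ is unchanged under $(s,a,c)\mapsto(-s,c,a)$, so $R^\top=-R$. ∎

**Proof of Proposition 9.** We use induction on $m$, the case $m=0$ being immediate. For $\xi,\zeta\in\{0,1\}$, the definition of $\mathcal D$ gives
$$
(\mathcal D^{m+1}S)_{(\xi,x,i),(\zeta,y,j)}=(-1)^{\xi\zeta}(\mathcal D^mS)_{(x,i),(y,j)}+(\zeta-\xi)\,\mathbf 1\{(x,i)=(y,j)\}.
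$$
Define $\omega'(\xi,x)=2\omega(x)-1+\xi$ if $x\cdot x$ is even, and $\omega'(\xi,x)=2\omega(x)-\xi$ otherwise.

If $i\ne j$, the sgn factor in (1) equals $s_{ij}$ at both levels. If $i=j$ and $x\ne y$, then $\omega'(\zeta,y)-\omega'(\xi,x)$ has the sign of $\omega(y)-\omega(x)$. In both cases (1) carries over.

Finally, let $(x,i)=(y,j)$. Both sides vanish when $\xi=\zeta$. Otherwise $\xi\zeta=0$ and $\omega'(\zeta,x)-\omega'(\xi,x)=(-1)^{x\cdot x}(\zeta-\xi)$, so both sides equal $\zeta-\xi$. ∎

### B.2 Proof of the Square-root Bounds

We use the following theorem of Forster (2002): if $\Sigma\in\{\pm1\}^{n\times n}$, every real matrix with sign pattern $\Sigma$ has rank at least $n/\|\Sigma\|_{op}$.

**Proof of Proposition 2.** Write a representation of rank $d$ as $PQ^\top$ with $P,Q\in\mathbb R^{n\times d}$. No row of $P$ is zero. For small $\delta>0$, the matrix $P(Q+\delta P)^\top$ therefore has sign pattern $I+S$. Since $(I+S)(I+S)^\top=nI$, Forster's theorem gives $d\ge\sqrt n$. ∎

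**Proof of Theorem 6.** The lower bound follows from $\|H_m\|_{op}=2^{m/2}$.

Write $x=(x',x'')$, where $x'$ consists of the first $v$ bits, and split $y$ likewise. Classify rows by $x'$ and columns by $y''$. Within a block, $(-1)^{x'\cdot y'}$ depends only on the column and $(-1)^{x''\cdot y''}$ depends only on the row. Each block thus has rank one. Apply Proposition 8 with $v=\lfloor m/2\rfloor$. ∎

**Proof of Theorem 3(1).** Let $d=\dim(S)$, and choose $w_1,\dots,w_h\in\mathbb R^d$ with $\operatorname{sgn}(w_i^\top Jw_j)=s_{ij}$. Each $w_i$ is nonzero, so there is $z_i$ with $w_i^\top Jz_i=1$. Put $w_{x,i}=w_i+\delta\,\omega(x)z_i$. Then
$$
w_{x,i}^\top Jw_{y,i}=\delta\{\omega(y)-\omega(x)\}.
$$
For $i\neq j$ and small $\delta>0$, the number $w_{x,i}^\top Jw_{y,j}$ has sign $s_{ij}$. By (1), the skew-symmetric matrix
$$
X_{(x,i),(y,j)}=(-1)^{x\cdot y}\,w_{x,i}^\top Jw_{y,j}
$$
represents $\mathcal D^{2\ell}S$.

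Split $x=(x',x'')$ into halves and classify the player $(x,i)$ by $x'+x''\in\mathbb F_2^\ell$. If $x$ has class $\alpha$ and $y$ has class $\beta$, then
$$
x\cdot y\equiv x'\cdot\beta+\alpha\cdot y'+\alpha\cdot\beta\pmod 2 .
$$
On each block, $(-1)^{x\cdot y}$ is therefore a row sign times a column sign, and the block of $X$ has rank at most $d$. The skew-symmetric case of Proposition 8, with $q_1=q_2=2^\ell$, completes the proof. ∎

**Proof of Theorem 3(2).** By (1), the matrix
$$
X_{(x,i),(y,j)}=(-1)^{x\cdot y}\{2^ms_{ij}+\omega(y)-\omega(x)\}
$$
represents $\mathcal D^mS$. Split $x$ and $y$ after the first $v$ bits. Classify rows by $(x',i)$ and columns by $y''$, so that $q_1=2^vh$, $q_2=2^{m-v}$ and $q_1q_2=n$.

Within a block, the first factor is a row sign times a column sign. Since $i$ is fixed, the second factor is a function of the column minus a function of the row. Each block has rank at most two.

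Proposition 8 gives a matrix $R$ of rank less than $2(q_1+q_2)$ with the correct off-diagonal signs. Then $R-R^\top$ is a representation of rank less than $4(q_1+q_2)$.

The ratio $q_1/q_2$ is at most one at $v=0$, is at least one at $v=m$, and is multiplied by four at each step. Some $v$ therefore puts it in $[1/2,2]$. For this choice, $4(q_1+q_2)\le6\sqrt{2n}<9\sqrt n$. ∎

**Proof of Corollary 4.** The tournament on two players is a conference tournament of dimension two. After $2\ell$ doublings it has $n=2\cdot4^\ell$ players and dimension at most $2^{\ell+2}-2=2\sqrt{2n}-2$. Flipping it into a cone and applying Proposition 2 proves the first part.

For the second part, four doublings give $n=16h$ and dimension at most $7h$, which is less than $n/2$.

For the third part, the upper bound is Proposition 2. Let $\ell\geq0$ be the largest integer with $2^{\ell+2}-2\le d$. Then $2^\ell>d/8$, so $N(d)\ge2\cdot4^\ell>d^2/32$. ∎

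### B.3 Proof of Theorem 5

For $U,V\in\mathbb R^{b\times r}$, define the linear space
$$
L(U,V)=\{AV^\top+UB^\top:A,B\in\mathbb R^{b\times r}\}.
$$
For $\Omega\subseteq[b]^2$, consider the dimension of the restriction of $L(U,V)$ to the entries in $\Omega$. Let $\rho_r(\Omega)$ be its maximum over $(U,V)$.

We call $(U,V)$ *generic* if it attains this maximum for every $\Omega$. Ranks are determined by minors, so the pairs that are not generic lie in the zero set of a nonzero polynomial.

We call $\Omega$ *$r$-free* if $\rho_r(\Omega)=|\Omega|$, that is, if arbitrary values on $\Omega$ can be interpolated. Subsets of an $r$-free set are $r$-free. The function $\rho_r$ is invariant under permutations of the rows and of the columns. The orthogonal complement of $L(U,V)$ is $\{Y:YV=0,\ U^\top Y=0\}$, so
$$
\rho_r([b]^2)=b^2-(b-r)^2\qquad(r\le b). \tag{3}
$$

We first show that small sets, and random sets of suitable density, are free.

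**Lemma 11.** *For any positive integers $b$ and $s$, every $F\subseteq[b]^2$ with $|F|\le s^2$ is $s$-free.*

**Proof.** Call a row heavy if it contains more than $s$ elements of $F$. There are at most $s$ heavy rows. Let the columns of $U$ be their indicator vectors, padded with zero columns, and let $V$ have rows $(1,j,\dots,j^{s-1})$.

By polynomial interpolation, $A$ can be chosen so that $AV^\top$ takes the prescribed values in all rows that are not heavy. The term $UB^\top$ vanishes on those rows and is arbitrary on the heavy ones. ∎

Let $\Omega_p$ contain each element of $[b]^2$ independently with probability $p$.

**Lemma 12.** *Fix $p,\gamma\in(0,1)$ with $1-(1-\gamma)^2>p$. If $r\ge\gamma b$, then $\Omega_p$ is $r$-free with probability tending to one as $b\to\infty$.*

**Proof.** We use the following fact. Consider an increasing event determined by independent Bernoulli$(x)$ variables. Let $\varphi(x)$ be its probability, and let $I_f(x)$ be the probability that variable $f$ is pivotal. Russo's formula and Corollary 1.3 of Talagrand (1994) give, for an absolute constant $c_0>0$,
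$$
\varphi'(x)=\sum_fI_f(x)\ge c_0\,\varphi(x)\{1-\varphi(x)\}\log\frac1{\max_fI_f(x)}. \tag{4}
$$

Choose $\gamma_0\in(0,\gamma)$ with $1-(1-\gamma_0)^2>p$. Put $r_0=\lfloor\gamma_0b\rfloor$ and $\rho=\rho_{r_0}$, and fix a generic pair $(U,V)$ with $r_0$ columns.

Say that an entry $e$ is *determined* by $\Omega$ if $\rho(\Omega\cup\{e\})=\rho(\Omega\setminus\{e\})$. This means that, on $L(U,V)$, the entry $e$ is a linear combination of the entries in $\Omega\setminus\{e\}$. It is an increasing event that depends only on $\Omega\setminus\{e\}$. Let $\varphi(x)$ be its probability for $\Omega=\Omega_x$. By symmetry, $\varphi$ does not depend on $e$.

We have
$$
\frac{d}{dx}E\rho(\Omega_x)=\sum_eE\{\rho(\Omega_x\cup\{e\})-\rho(\Omega_x\setminus\{e\})\}=b^2\{1-\varphi(x)\}.
$$
Integrating and using (3) gives
$$
\int_0^1\{1-\varphi(x)\}\,dx=1-(1-r_0/b)^2. \tag{5}
$$

Under the row and column permutations that fix $e$, every other entry has an orbit of size at least $b-1$. Hence $\max_fI_f\le\varphi'/(b-1)$. At each $x$, either $\varphi'\ge\sqrt{b-1}$ or $\max_fI_f\le(b-1)^{-1/2}$. By (4), both cases give
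$$
\varphi'\ge\lambda_b\,\varphi(1-\varphi),\qquad\lambda_b=\min\{\sqrt{b-1},\ \tfrac12c_0\log(b-1)\}\to\infty .
$$
Since $\varphi$ is nondecreasing, $1-\varphi(x)\le\exp\{-\lambda_b\varphi(p)(x-p)\}$ for $x\ge p$. If $\varphi(p)>0$, the left side of (5) is therefore at most $p+1/\{\lambda_b\varphi(p)\}$. The right side tends to a limit larger than $p$. It follows that $\varphi(p)\to0$.

Let $F$ be the set of entries of $\Omega_p$ that are determined by $\Omega_p$. Then $E|F|=p\varphi(p)b^2=o(b^2)$. Put $s=r-r_0\ge(\gamma-\gamma_0)b$. By Markov's inequality, $|F|\le s^2$ with probability tending to one.

On this event, Lemma 11 gives a pair $(U',V')$ with $s$ columns that interpolates arbitrary values on $F$. For each $e\in\Omega_p\setminus F$, some element of $L(U,V)$ equals one at $e$ and vanishes on the rest of $\Omega_p$. Consequently,
$$
L(U,V)+L(U',V')=L([U,U'],[V,V'])
$$
interpolates arbitrary values on $\Omega_p$. ∎

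The next lemma passes from values on a random subset to signs on the whole block. We say that a linear space *realizes* a sign pattern if one of its elements has exactly those signs.

**Lemma 13.** *Let $(U,V)$ be generic and $p\in[1/2,1]$. Let $\Sigma\in\{\pm1\}^{b\times b}$ have independent entries, each equal to $1$ with probability $p$. Then*
$$
P\{L(U,V)\text{ realizes }\Sigma\}\ge1-2P(\Omega_p\text{ is not }r\text{-free}).
$$
*The same bound holds for $-\Sigma$.*

**Proof.** Consider a finite family $\mathcal E$ of linear functionals on a real vector space. By Winder (1966) and Zaslavsky (1975), the number of patterns in $\{\pm1\}^{\mathcal E}$ that they realize is
$$
\sum_{\Omega\subseteq\mathcal E}(-1)^{|\Omega|-\operatorname{rank}(\Omega)}. \tag{6}
$$
Repeated functionals are allowed. If one functional is zero, the count and the sum both vanish.

Generate $\Sigma$ by drawing $F$ with the law of $\Omega_{2p-1}$, putting $+1$ on $F$, and putting independent uniform signs on $F^c$. Condition on $F$, and suppose that $F$ is $r$-free.

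Let $L_F$ be the subspace of $L(U,V)$ that vanishes on $F$. On $L_F$, the entries in a set $\Omega\subseteq F^c$ have rank $\rho_r(\Omega\cup F)-|F|$. Let $\Omega$ be a uniformly random subset of $F^c$. By (6), the conditional probability that $L_F$ realizes the signs on $F^c$ equals
$$
E\big\{(-1)^{|\Omega\cup F|-\rho_r(\Omega\cup F)}\mid F\big\}\ge1-2P(\Omega\cup F\text{ is not }r\text{-free}\mid F).
$$
When these signs are realized, we add a small positive multiple of an element of $L(U,V)$ that equals one on $F$. The result realizes $\Sigma$.

If $F$ is not $r$-free, the right side equals $-1$ and is trivially a lower bound for the conditional probability of realizing $\Sigma$. Averaging over $F$ proves the claim, because $\Omega\cup F$ has the law of $\Omega_p$. The last assertion holds since $L(U,V)$ is closed under negation. ∎

For even $r$ with $2\le r\le b$, call $U\in\mathbb R^{b\times r}$ *admissible* if it has two properties:

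- Its column space realizes every sign vector with fewer than $r$ sign changes.
- The matrix $UJU^\top$ is positive above the diagonal.

The admissible matrices form an open set. This set is nonempty, since it contains the matrix with rows $(1,i,\delta i^2,\dots,\delta i^{r-1})$ for small $\delta>0$.

We prove the two parts of Theorem 5 together, using the following choices of a constant $\gamma$ and an interval $\mathcal P$.

- **Case 1.** Let $\gamma=0.436$, $p_0=0.68$ and $\mathcal P=[0,1]$.
- **Case 2.** Let $\gamma\in(1-2^{-1/2},1)$ be arbitrary. Choose $p_0$ with $1/2<p_0<1-(1-\gamma)^2$, and let $\mathcal P=[1-p_0,p_0]$.

**Lemma 14.** *In either case, let $\eta>0$, let $b$ be sufficiently large, and put $r=2\lceil\gamma b/2\rceil$. Let $(U,V)$ be a generic pair of admissible matrices and let $p\in\mathcal P$. If $\Sigma\in\{\pm1\}^{b\times b}$ has independent entries, each equal to $1$ with probability $p$, then $L(U,V)$ realizes $\Sigma$ with probability at least $1-\eta$.*

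**Proof.** In both cases $p_0<1-(1-\gamma)^2$. For $p\in[1-p_0,p_0]$, Lemma 13 and monotonicity bound the failure probability by $2P(\Omega_{p_0}\text{ is not }r\text{-free})$. This tends to zero by Lemma 12.

Other values of $p$ occur only in Case 1, and for them we fit each row separately, as in Alon et al. (1985). The expected number of sign changes in a row is $2p(1-p)(b-1)\le0.4352b$. Changing one entry alters this number by at most two. By McDiarmid's inequality and a union bound, some row has at least $r$ changes with probability at most $b\exp\{-(0.0008)^2b/2\}$, which tends to zero. Otherwise, admissibility of $V$ shows that some $AV^\top$ has sign pattern $\Sigma$. ∎

We now prove Theorem 5 in four steps.

**Step 1: Partitioning the players.** Fix $\eta\in(0,1)$. Choose $b\ge2/\eta$ and $r$ as in Lemma 14. Choose an integer $z$ so that $g=zb+2^b$ satisfies $2^b/g\le\eta$. Put $\varepsilon=\eta/(2g^22^{2g^2})$.

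We apply Szemerédi's regularity lemma for directed graphs (Alon and Shapira, 2004) in the following form. There is $K_1=K_1(\varepsilon)$ such that the players of any sufficiently large tournament can be split into classes $C_1,\dots,C_K$, with $1/\varepsilon\le K\le K_1$ and sizes differing by at most one, so that all but $\varepsilon K^2$ ordered pairs $\alpha\ne\beta$ are *regular*. Regularity means that
$$
\big|w(X,Y)-p_{\alpha\beta}|X||Y|\big|\le\varepsilon|C_\alpha||C_\beta|\qquad\text{for all }X\subseteq C_\alpha,\ Y\subseteq C_\beta. \tag{7}
$$
Here $w(X,Y)$ counts the wins of $X$ over $Y$, and $p_{\alpha\beta}=w(C_\alpha,C_\beta)/(|C_\alpha||C_\beta|)$.

We have $|2p_{\alpha\beta}-1|\le\|S\|_{op}/\sqrt{|C_\alpha||C_\beta|}$, which tends to zero in Case 2. In both cases, therefore, $p_{\alpha\beta}\in\mathcal P$ for all $\alpha\ne\beta$ when $n$ is large.

Order each class uniformly at random, independently of the others. Cut it into consecutive *groups* of $g$ players, leaving fewer than $g$ players over.

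Every tournament on $2^b$ players contains a transitive set of size $b$, as one sees by repeatedly choosing a player who beats at least half of the remaining others. We can thus extract $z$ disjoint transitive sets of size $b$ from each group, by a rule that depends only on the pattern of results inside that group. These sets are the *types*. We order each type so that earlier players beat later ones.

Each type is labelled by its class, its group number and an index in $[z]$. The set of labels is not random. Before drawing the orders, assign an admissible matrix $U_a$ to each label $a$, so that $(U_a,U_c)$ is generic whenever $a\ne c$. This is possible because we need only avoid the zero sets of finitely many nonzero polynomials within a nonempty open set.

**Step 2: The results between two groups.** Take one group from each class of a regular pair $(\alpha,\beta)$. Consider the triple formed by their two internal patterns and their $g\times g$ cross pattern. We claim that, for large $n$, its law is within total variation distance $\eta$ of the following product law. The internal patterns keep their distribution. The cross entries are independent of them and of each other, and equal $1$ with probability $p_{\alpha\beta}$.

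Sampling the groups with replacement changes all probabilities by $o(1)$. The probability of a prescribed triple is then the expectation of a product of indicators, one for each pair of positions. We replace the $g^2$ cross indicators one at a time by the corresponding constant, $p_{\alpha\beta}$ or $1-p_{\alpha\beta}$.

At each replacement, condition on all players except the two involved. The remaining factors form a product of two $[0,1]$-valued functions, one of each player. Such functions are convex combinations of indicators of sets, so (7) bounds the change by $\varepsilon$.

There are at most $2^{2g^2}$ triples. The total variation distance is thus at most $2^{2g^2}g^2\varepsilon+o(1)\le\eta$, as claimed.

**Step 3: Most matches are covered.** Order the labels arbitrarily. Call a pair of types $a<c$ *good* if $L(U_a,U_c)$ realizes the block $S_{ac}$ of results between them.

Suppose that the classes of $a$ and $c$ form a regular pair. Under the product law, $S_{ac}$ has independent entries, because the types are selected using only the internal patterns. By Step 2 and Lemma 14, the pair is good with probability at least $1-2\eta$.

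Let $F$ be the set of ordered pairs of distinct players that lie neither in one type nor in a good pair of types. For large $n$, its elements are counted as follows.

- At most $2n(\eta n+K_1g)$ involve a player without a type.
- At most $(K+\varepsilon K^2)(n/K+1)^2\le3\eta n^2$ lie within one class or in a pair of classes that is not regular.
- The expected number of the others is at most $2\eta n^2$.

We can therefore fix orders for which $|F|\le8\eta n^2$.

Apply Lemma 11 to $F\subseteq[n]^2$ with $s=\lceil\sqrt{8\eta}\,n\rceil$. It gives a matrix $Z_0$ of rank at most $2s$ that agrees with $S$ on $F$. Since $F$ is symmetric, the skew-symmetric matrix $Z=Z_0-Z_0^\top$ equals $2S$ on $F$. Its rank is at most $4s\le12\sqrt\eta\,n+4$.

**Step 4: Assembling the representation.** We define two matrices $W_0$ and $Y$, each with $n$ rows and one block of $r$ columns per type. The matrix $W_0$ has $U_a$ in block $(a,a)$ for each type $a$, and is zero elsewhere.

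For each good pair $a<c$, choose $A_{ac}$ and $B_{ac}$ so that $A_{ac}U_c^\top+U_aB_{ac}^\top$ has sign pattern $S_{ac}$. Let $Y$ have $A_{ac}$ in block $(a,c)$ and $-B_{ac}$ in block $(c,a)$ for each such pair, and zeros elsewhere.

Put $W_1=YJ^{-1}$. For $\delta>0$, consider the skew-symmetric matrix
$$
\begin{aligned}
M&=(W_0+\delta W_1)J(W_0+\delta W_1)^\top+\delta^{3/2}Z\\
&=W_0JW_0^\top+\delta\,(YW_0^\top-W_0Y^\top)+\delta^{3/2}Z+\delta^2W_1JW_1^\top .
\end{aligned}
$$
As $\delta\to0$, every off-diagonal entry has a leading term of the correct sign.

- Within type $a$, the leading term is $U_aJU_a^\top$, which is correct by admissibility.
- On a good pair $a<c$, the first term vanishes and the second equals $\delta(A_{ac}U_c^\top+U_aB_{ac}^\top)$.
- On $F$, the first two terms vanish and the third equals $2\delta^{3/2}S$.

Hence $M$ represents $S$ for small $\delta$. There are at most $n/b$ types and $r\le\gamma b+2$, so
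$$
\dim(S)\le\frac{nr}{b}+12\sqrt\eta\,n+4\le(\gamma+13\sqrt\eta)\,n+4 .
$$
In Case 1, a sufficiently small $\eta$ gives $\dim(S)\le0.44n$ for large $n$. In Case 2, both $\eta$ and $\gamma-(1-2^{-1/2})$ can be taken arbitrarily small. This completes the proof of Theorem 5. ∎

### B.4 Proof of Proposition 10

For the first part, let $M$ have rank $d$, and scale it so that $1\le|m_{ij}|\le\kappa$ for $i\ne j$. Put $\sigma=\sum_{i,j}|m_{ij}|$. Writing $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, we have
$$
\sigma=\langle S,M\rangle\le\|S\|_{op}\|M\|_*\le\sqrt{(n-1)d}\,\|M\|_F\le\sqrt{(n-1)d\kappa\sigma}.
$$
Thus $n(n-1)\le\sigma\le(n-1)d\kappa$, which gives $d\ge n/\kappa$.

For the second part, run Algorithm 1 on $H_{2\ell}$ with the blocks from the proof of Theorem 6, factors with entries $\pm1$, and $t=5$. The entries of each $G_s$ lie in $\{0,\pm1\}$. The sum in (2) is therefore at most $2\sum_{k\ge1}5^{-k^2}<1/2$ in absolute value.

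The output $R$ has sign pattern $H_{2\ell}$ and rank at most $2q-1$. The ratio of any two of its entries is at most $3\cdot5^{(q-1)^2}$ in absolute value.

Put $m=2\ell u$, so that the Kronecker power $R^{\otimes u}$ has sign pattern $H_m$. Define
$$
X_{(x,i),(y,j)}=R^{\otimes u}(x,y)\,\Big[s_{ij}+\mathbf 1\{i=j\}\,2^{-m}\{\omega(y)-\omega(x)\}\Big].
$$
The matrix in brackets has rank at most $3h$, and its off-diagonal entries have absolute values in $[q^{-2u},1]$. Rank is submultiplicative under entrywise products, so $X$ has rank at most $3h(2q-1)^u$.

By (1), $X$ has the signs of $\mathcal D^mS$. Hence $X-X^\top$ is a representation of rank at most $6h(2q-1)^u$. The subtraction involves no cancellation, so the spread is at most $(3q^2\,5^{(q-1)^2})^u\le5^{uq^2}$. ∎
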